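\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Fhat}{\widehat{\bar F}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\EQTE}{\mathrm{EQTE}}
\newcommand{\EATE}{\mathrm{EATE}}
\allowdisplaybreaks

\title{\bf Extreme Continuous Treatment Effects:\\ A Short Proof of the Uniform Limit Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the functional limit theorem of Huang, Li and Peng for the extreme quantile treatment effect (EQTE) and the extreme average treatment effect (EATE) of a continuous treatment. We transform the outcomes by the kernel-smoothed survival function and make the sample size Poisson. The estimation error then reduces to an exactly centered process with independent increments, which is handled by its characteristic function and Doob's inequality. Several of the original assumptions become unnecessary. The original statement also needs technical corrections, which we justify by counterexamples. In the intermediate case the corrected conditions are necessary as well as sufficient.
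\end{abstract}

\section{Introduction}

This paper studies the limit theory for the effect of a continuous treatment on the far tail of a heavy-tailed outcome. \citet{HLP}, henceforth HLP, measure this effect by a ratio of high quantiles of two potential outcomes, the extreme quantile treatment effect (EQTE), and by the corresponding ratio of tail means, the extreme average treatment effect (EATE). Their main result, Theorem 5.1, gives the limits of the estimated ratios as processes in the tail level. Its proof uses six preliminary lemmas, a Lyapunov central limit theorem, a bracketing entropy bound, covariance calculations within and across treatments, Skorohod's representation and Vervaat's lemma. The expansion of the tail mean is referred to another paper. Our references to HLP, including the corrections, concern the arXiv version of September 2022.

Our proof starts from a change of scale. The kernel estimator targets a mixture $G_t$ of the counterfactual survival functions near the treatment level $t$. Under the weighted law of the data, $G_t(Y)$ is exactly uniform. On this scale the stochastic part of the problem involves no smoothing bias and no regular variation. With a Poisson sample size, its increments are independent, and so are the processes at two treatments. An explicit characteristic function gives the Gaussian limit, and one use of Doob's inequality gives tightness. We invert on the uniform scale, and use the assumptions on the tail only afterwards, in deterministic steps.

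We know of no other proof of HLP's theorem, but several papers treat neighboring problems. \citet{Daouia} obtain finite-dimensional limits for kernel estimators of extreme conditional quantiles, and \citet{Bladt} obtain process limits for time series. For a binary treatment, extremal effects are studied by \citet{Zhang} and \citet{Deuber}. In that setting \citet{Carl} give a Gaussian approximation of the weighted tail quantile process in all domains of attraction, and \citet{Wang} treat a weighted tail score process by bracketing. The devices that we combine are classical. Poissonization goes back to \citet{Kac} and is applied to local empirical processes by \citet{Einmahl}. Our inversion step is the elementary argument behind \citet{Bahadur} and \citet{Vervaat}. Our extrapolation step is the usual analysis of the estimator of \citet{Weissman}, which HLP also follow.

The paper makes three contributions. First, it proves all three parts of the theorem without any lemma of HLP and without a central limit theorem for empirical processes. Second, it removes assumptions. We need neither $Nh^3(1-\alpha_N)\to0$ nor $k_Nh^3\to0$, no differentiability in the treatment or the covariates, and no compactness of the covariate support. The intermediate case needs no second-order condition, and the EATE needs only $\gamma(t)<1$ in place of $\gamma(t)<1/2$. Third, it corrects the statement, which is false if read literally. The variance must be averaged over the kernel window, the bias must be controlled slightly below the threshold, the kernel must be nonnegative, and a sum of two limits should be a difference. Proposition \ref{prop:converse} shows that in the intermediate case the first two corrections exclude no model in which HLP's conclusion is true.

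Section \ref{sec:frame} fixes the model. Sections \ref{sec:F} and \ref{sec:q} treat the survival function, the quantile and the tail mean. Section \ref{sec:TE} states the main theorem and compares it with the original, and Section \ref{sec:ex} gives the counterexamples. The whole proof of the main theorem is in Sections \ref{S:pre}--\ref{S:main}.

\section{Basic Framework}\label{sec:frame}

Let $T$ be a treatment with density $f_T$ on $[0,1]$, let $\X$ be a covariate vector, and let $Y(s)$ be the potential outcome at level $s$. We observe $N$ independent copies $(T_i,\X_i,Y_i)$ of $(T,\X,Y)$, where $Y=Y(T)$. Put $\bar F_s(y)=\Prob\{Y(s)>y\}$ and
\[
q_s(\alpha)=\inf\{y:\bar F_s(y)\le1-\alpha\},\qquad \TM_s(\alpha)=\E\{Y(s)\mid Y(s)>q_s(\alpha)\},
\]
and abbreviate $Q_s(u)=q_s(1-u)$. Fix $t_1\ne t_2$ in $[0,1]$. The two effects are
\[
\EQTE(\alpha)=\frac{q_{t_1}(\alpha)}{q_{t_2}(\alpha)},\qquad \EATE(\alpha)=\frac{\TM_{t_1}(\alpha)}{\TM_{t_2}(\alpha)}.
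\]
The letter $t$ stands for either of $t_1,t_2$, and conditions involving $t$ are imposed at both.

\begin{assumption}\label{as:tail}
Every $\bar F_s$ is continuous. The function $\bar F_t$ is continuously differentiable, and $-y\bar F_t'(y)/\bar F_t(y)\to1/\gamma(t)$ as $y\to\infty$, where $\gamma(t)>0$.
\end{assumption}

\begin{assumption}[Unconfoundedness]\label{as:unc}
$T$ and $\{Y(s)\}_{s\in[0,1]}$ are conditionally independent given $\X$.
\end{assumption}

Let $\pi_0(s,x)=f_T(s)/f_{T|\X}(s|x)$ be the stabilized weight. Conditioning on $(T,\X)$ and cancelling $f_{T|\X}$ gives, for measurable $g\ge0$,
\begin{equation}\label{eq:id}
\E\{\pi_0(T,\X)g(T,Y)\}=\int_0^1\E g\{s,Y(s)\}\,f_T(s)\,ds.
\end{equation}

\section{The Survival Function Estimator and Its Large Sample Properties}\label{sec:F}

Given an estimator $\hat\pi$ of $\pi_0$, a kernel $K$ and a bandwidth $h$, HLP estimate $\bar F_t$ by
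\[
\Fhat_t(y)=\frac{\sum_{i=1}^N\hat\pi(T_i,\X_i)K\{(T_i-t)/h\}\ind(Y_i>y)}{\sum_{i=1}^N\hat\pi(T_i,\X_i)K\{(T_i-t)/h\}}.
\]
Let $p=p_N$ be an intermediate tail probability, and let $n=Nhp$ be the effective sample size. Statements are for large $N$, and $C$ denotes constants that do not depend on $N$.

\begin{assumption}\label{as:bdd}
The functions $\pi_0$ and $f_T$ are bounded above and bounded away from zero. The kernel $K$ is a bounded symmetric probability density supported in $[-1,1]$.
\end{assumption}

\begin{assumption}\label{as:rate}
As $N\to\infty$, we have $h\to0$, $p\to0$, $n\to\infty$ and
\[
\max_{i\le N}|\hat\pi(T_i,\X_i)-\pi_0(T_i,\X_i)|=o_p(n^{-1/2}).
\]
\end{assumption}

The number $m_t=h^{-1}\E K\{(T-t)/h\}$ is bounded above and away from zero, also when $t\in\{0,1\}$. Define
\[
W_t=\frac{\pi_0(T,\X)}{m_t}K\Big(\frac{T-t}h\Big),\qquad
G_t(y)=\frac1{hm_t}\int_0^1K\Big(\frac{s-t}h\Big)\bar F_s(y)f_T(s)\,ds,
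\]
and $U_t=G_t(Y)/p$. Then $0\le W_t\le C$, and $G_t$ is a mixture of the $\bar F_s$ with $|s-t|\le h$. By \eqref{eq:id}, $(W_t/h)\,d\Prob$ is a probability measure under which $Y$ has the continuous survival function $G_t$. Under this measure $G_t(Y)$ is uniform. Hence, for every interval $I\subset[0,2]$ of length $|I|$,
\begin{equation}\label{eq:clock}
N\,\E\{W_t\ind(U_t\in I)\}=n|I|.
\end{equation}

Extend the sample to an infinite i.i.d.\ sequence, and let $N'$ be an independent Poisson variable with mean $N$. By \eqref{eq:clock}, the process
\[
Z_t(u)=\frac1{\sqrt n}\Big\{\sum_{i\le N'}W_{t,i}\ind(U_{t,i}\le u)-nu\Big\},\qquad 0\le u\le2,
\]
has mean zero, and $Z_t(0)=0$ almost surely.

\begin{lemma}\label{lem:F}
Suppose Assumptions \ref{as:tail}, \ref{as:unc}, \ref{as:bdd} and \ref{as:rate} hold.

(i) $Z_{t_1}$ and $Z_{t_2}$ are independent and have independent increments. For every increment $\xi$ and fixed real $\theta$,
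\[
\E e^{\mathrm i\theta\xi}=\exp\{-\theta^2\Var(\xi)/2+O(n^{-1/2})\}.
\]

(ii) For $0<d\le2$,
\[
\E\sup_{|u-u'|\le d}|Z_t(u)-Z_t(u')|^4\le C(d+1/n).
\]
In particular, $\sup_u|Z_t(u)|=O_p(1)$.

(iii) Uniformly over all $y$ with $u:=G_t(y)/p\le2$,
\[
\Fhat_t(y)/p=u+n^{-1/2}Z_t(u)+o_p(n^{-1/2}).
\]
\end{lemma}

\section{The Quantile Function and the Tail Mean Function}\label{sec:q}

Let $\alpha_N\to1$ and fix $\Delta_0\in(0,1)$. We consider the tail levels
\[
\alpha_N(v)=1-v(1-\alpha_N),\qquad v\in[\Delta_0,1].
\]

\subsection{Intermediate Quantile}

When $Nh(1-\alpha_N)\to\infty$, we take $p=1-\alpha_N$ and use $\hat q_t(\alpha)=\inf\{y:\Fhat_t(y)\le1-\alpha\}$. HLP control the bias through the oscillation
\[
\omega_t(y_0,h)=\sup_{y\ge y_0,\ |s-t|\le h}\frac{|\log\{\bar F_s(y)/\bar F_t(y)\}|}{\log y}.
\]

\begin{assumption}\label{as:osc}
$\sqrt n\,\omega_t\{Q_t(p),h\}\log(1/p)\to0$.
\end{assumption}

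This is their condition, since $\log Q_t(p)\sim\gamma(t)\log(1/p)$. It says nothing about outcomes below $Q_t(p)$, where $\hat q_t(1-p)$ falls about half of the time. The next condition covers a margin on that side, whose width may shrink to zero.

\begin{assumption}\label{as:margin}
For some $b_N\in(1,2]$ with $\sqrt n(b_N-1)\to\infty$, we have $G_t/\bar F_t=1+o(n^{-1/2})$ uniformly on $[Q_t(b_Np),Q_t(p)]$.
\end{assumption}

Assumption \ref{as:margin} is automatic if Assumption \ref{as:osc} holds with the threshold $Q_t(\lambda p)$ for some $\lambda>1$. A margin of this kind also appears in \citet[Condition 2.5]{Bladt}.

\begin{thm}\label{thm:q}
Under the conditions of Lemma \ref{lem:F} and Assumptions \ref{as:osc} and \ref{as:margin}, uniformly in $v\in[\Delta_0,1]$,
\begin{equation}\label{eq:q}
\sqrt n\log\frac{\hat q_t(1-vp)}{Q_t(vp)}=\gamma(t)\frac{Z_t(v)}v+o_p(1).
\end{equation}
\end{thm}

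\subsection{Extreme Quantile and Extreme Tail Mean}

When $Nh(1-\alpha_N)\to c\in[0,\infty)$, we take $p=k_N/N$, so that $n=k_Nh$. Given an estimator $\hat\gamma(t)$ of the tail index, HLP extrapolate by
\[
\hat q^E_t(\alpha)=\hat q_t(1-p)\Big(\frac p{1-\alpha}\Big)^{\hat\gamma(t)},\qquad
\widehat{\TM}_t(\alpha)=\frac{\hat q_t^E(\alpha)}{1-\hat\gamma(t)}.
\]
Write $L_N(v)=\log[k_N/\{Nv(1-\alpha_N)\}]$. The following conditions are also theirs.

\begin{assumption}\label{as:ext}
(i) There are $\rho(t)<0$ and a function $A_t\to0$, eventually of one sign, such that for every $z>0$,
\[
\lim_{y\to\infty}\frac{\bar F_t(zy)/\bar F_t(y)-z^{-1/\gamma(t)}}{A_t\{1/\bar F_t(y)\}}=z^{-1/\gamma(t)}\frac{z^{\rho(t)/\gamma(t)}-1}{\gamma(t)\rho(t)}.
\]
(ii) $Nh(1-\alpha_N)\to c\in[0,\infty)$, $\sqrt nA_t(1/p)\to0$ and $L_N(1)/\sqrt n\to0$.

\noindent(iii) The pair $\sqrt n\{\hat\gamma(t_j)-\gamma(t_j)\}$, $j=1,2$, converges in distribution to a pair of independent variables $\Gamma(t_1),\Gamma(t_2)$.
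\end{assumption}

\begin{thm}\label{thm:ext}
Under the conditions of Theorem \ref{thm:q} and Assumption \ref{as:ext}, uniformly in $v\in[\Delta_0,1]$,
\[
\frac{\sqrt n}{L_N(v)}\log\frac{\hat q^E_t\{\alpha_N(v)\}}{q_t\{\alpha_N(v)\}}=\sqrt n\{\hat\gamma(t)-\gamma(t)\}+o_p(1).
\]
If $\gamma(t)<1$, the same holds with $\widehat{\TM}_t/\TM_t$ in place of $\hat q_t^E/q_t$.
\end{thm}

\section{Limit Theory for the EQTE and EATE}\label{sec:TE}

The estimators of the effects are
\[
\widehat{\EQTE}=\hat q_{t_1}/\hat q_{t_2},\qquad \widehat{\EQTE}{}^E=\hat q^E_{t_1}/\hat q^E_{t_2},\qquad \widehat{\EATE}=\widehat{\TM}_{t_1}/\widehat{\TM}_{t_2}.
\]
To describe the variance in the intermediate case, put
\begin{align*}
M_{t,N}(s,v)&=p^{-1}\E[\pi_0(T,\X)^2\ind\{Y>Q_t(vp)\}\mid T=s],\\
V_{t,N}(v)&=\frac{\E[W_t^2\ind\{Y>Q_t(vp)\}]}{hp}=\frac1{hm_t^2}\int_0^1K^2\Big(\frac{s-t}h\Big)M_{t,N}(s,v)f_T(s)\,ds.
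\end{align*}
HLP assume that $M_{t,N}(t,v)$ has a limit $M_t(v)$. With $\kappa_{02}=\int K^2$, their covariance function is
\[
\Omega_t^Q(v_1,v_2)=\gamma(t)^2\,\frac{V_t(v_1\wedge v_2)}{\sqrt{v_1v_2}},\qquad\text{where }V_t(v)=\frac{\kappa_{02}M_t(v)}{f_T(t)}.
\]

\begin{thm}\label{thm:main}
Suppose the conditions of Theorem \ref{thm:q} hold, and let $\Rightarrow$ denote weak convergence in $\ell^\infty[\Delta_0,1]$.

(i) Let $p=1-\alpha_N$, and suppose that for each $v\in[\Delta_0,1]$,
\begin{equation}\label{eq:var}
\sigma_N^2(v):=\gamma(t_1)^2V_{t_1,N}(v)+\gamma(t_2)^2V_{t_2,N}(v)\to\sigma^2(v).
\end{equation}
Then, for a standard Brownian motion $B$,
\begin{equation}\label{eq:main}
\sqrt{Nhv(1-\alpha_N)}\left[\frac{\widehat{\EQTE}\{\alpha_N(v)\}}{\EQTE\{\alpha_N(v)\}}-1\right]\Rightarrow\frac{B\{\sigma^2(v)\}}{\sqrt v}.
\end{equation}
In particular, if $V_{t,N}\to V_t$ pointwise, the limit is the centered Gaussian process with covariance $\Omega^Q_{t_1}+\Omega^Q_{t_2}$.

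(ii) Let $p=k_N/N$, and suppose Assumption \ref{as:ext} holds. Then
\[
\frac{\sqrt{k_Nh}}{L_N(v)}\left[\frac{\widehat{\EQTE}{}^E\{\alpha_N(v)\}}{\EQTE\{\alpha_N(v)\}}-1\right]\Rightarrow\Gamma(t_1)-\Gamma(t_2).
\]

(iii) Under the conditions of (ii), if $\gamma(t_1)<1$ and $\gamma(t_2)<1$, then
\[
\frac{\sqrt{k_Nh}}{L_N(v)}\left[\frac{\widehat{\EATE}\{\alpha_N(v)\}}{\EATE\{\alpha_N(v)\}}-1\right]\Rightarrow\Gamma(t_1)-\Gamma(t_2).
\]
\end{thm}

Apart from the assumptions removed, this differs from HLP's statement in four places.

\begin{enumerate}
\item \emph{Variance.} In the proof of their Lemma 1, HLP replace the kernel average of the conditional second moment by its value at $t$. This amounts to $V_{t,N}\to V_t$. The formula for $V_{t,N}$ shows that the step is valid if $0<t<1$, $f_T$ is continuous, and $M_{t,N}(s,v)\to M_t(v)$ uniformly over $|s-t|\le h$. Under the same continuity conditions, the limit at $t\in\{0,1\}$ is $2V_t$. Their assumptions do not imply the step, even at interior points (Section \ref{ex:var}).

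\item \emph{Margin.} HLP do not state Assumption \ref{as:margin}. Without it, all three parts can fail (Section \ref{ex:gap}).

\item \emph{Kernel.} HLP use $K\ge0$ in their proofs without listing it. It cannot be omitted (Section \ref{ex:gap}).

\item \emph{Sign.} HLP write $\Gamma(t_1)+\Gamma(t_2)$. This has the same law as the difference when $\Gamma(t_2)$ is symmetric, as it is for their Hill and Pickands estimators. In general it does not: adding $n^{-1/2}$ to $\hat\gamma(t_2)$ shifts the sum by $1$ and the true limit by $-1$.
\end{enumerate}

In part (i), the first two corrections are exactly what the conclusion requires.

\begin{prop}\label{prop:converse}
Suppose the conditions of Lemma \ref{lem:F} and Assumption \ref{as:osc} hold with $p=1-\alpha_N$. If \eqref{eq:main} holds for a continuous nondecreasing function $\sigma^2$, then Assumption \ref{as:margin} and \eqref{eq:var} hold.
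\end{prop}

The function $V_t$ is Lipschitz because $\pi_0$ is bounded, so the proposition applies to the Gaussian limit claimed by HLP.

\section{Counterexamples}\label{sec:ex}

This section is not used in the proof of Theorem \ref{thm:main}. We take $\hat\pi=\pi_0$ and start from $\bar F(y)=1/(1+y^3)$, $y\ge0$, with inverse $Q$. This tail has $\gamma=1/3$, $\rho=-1$ and $A(x)=1/(3x)$. The kernel is uniform on $[-1,1]$ unless stated otherwise.

\subsection{The Variance}\label{ex:var}

Let $X$ be uniform on $[-1,1]$ and $f_{T|X}(s|x)=1+x(s-1/2)$, so that $f_T=1$. With $D=(s-1/4)^2$, let
\[
\Prob\{Y(s)>Q(r)\mid X=x\}=r+\frac{xr(1-r)}2\,\frac D{D+r},\qquad0<r\le1.
\]
The right side is increasing in $r$ and smooth in $(s,x)$. Also $\bar F_s=\bar F$ for all $s$, so there is no bias. For every $t$,
\[
M_{t,N}(s,v)=v\,\E\pi_0(s,X)+\frac{v(1-vp)}2\,\frac D{D+vp}\,\E\{X\pi_0(s,X)\}.
\]
All of HLP's assumptions hold with $h=N^{-1/5}$ and $p=N^{-1/2}$. The factor $D/(D+vp)$ vanishes at $s=1/4$, but tends to one at $s=1/4+hz$ for $z\ne0$. Therefore
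\[
V_{1/4,N}(v)\to V_{1/4}(v)+\tfrac12\kappa_{02}\,v\,\E\{X/(1-X/4)\}>V_{1/4}(v).
\]
Moreover $V_{0,N}\to2V_0$ and $V_{3/4,N}\to V_{3/4}$. By Theorem \ref{thm:main}, the limiting covariance differs from $\Omega^Q_{t_1}+\Omega^Q_{t_2}$ when $t_1\in\{0,1/4\}$ and $t_2=3/4$.

\subsection{The Margin and the Kernel}\label{ex:gap}

Let $T$ be uniform and independent of the covariates and potential outcomes, and take $t_1=1/2$, $t_2=3/4$. For large integers $j$ put $p_j=e^{-j!}$ and $N_j=\lceil p_j^{-2}\rceil$. For $N_j\le N<N_{j+1}$ take $p=\lfloor Np_j\rfloor/N$ and $h=j/(Np_j)$. Then $p_j-p_j^2\le p\le p_j$, $h\le jp_j$ and $n\sim j$.

We nearly empty an interval of outcomes below the threshold. Choose a $C^1$ function $d_j$, supported in $[Q(3p_j),Q(p_j)]$, such that $\bar F+d_j$ is nonincreasing and equals $p_j(1+1/j)$ at $Q(2p_j)$. Choose a smooth $\chi_j$ with values in $[0,1]$ that equals one for $1/N_{j+1}\le|s-1/2|\le jp_j$, and vanishes at $s=1/2$ and for $|s-1/2|\ge2jp_j$. Set
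\[
\bar F_s=\bar F+\sum_j\chi_j(s)d_j.
\]
Each $\bar F_s$ agrees with $\bar F$ far enough in the tail. At any fixed level other than $1/2$ the oscillation is eventually zero. At $1/2$ only $d_{j+1},d_{j+2},\dots$ contribute to it, so
\[
\sqrt n\,\omega_{1/2}\{Q(p),h\}\log(1/p)=O\{\sqrt j\,j!/(j+1)!\}\to0.
\]
Thus HLP's assumptions hold with $1-\alpha_N=p$. However, $G_{1/2}\{Q(2p_j)\}/p=1+O(1/j)=1+o(n^{-1/2})$, and $\Var Z_{1/2}(1)=1/2$. Lemma \ref{lem:F} gives
\[
\Prob\{\hat q_{1/2}(1-p)\le Q(2p_j)\}=\Prob[\Fhat_{1/2}\{Q(2p_j)\}\le p]\to1/2.
\]
Since $Q(2p_j)/Q(p)\to2^{-1/3}$, the ratio $\widehat{\EQTE}(\alpha_N)/\EQTE(\alpha_N)$ does not even tend to one.

For the extreme case, take $k_N=Np$, $1-\alpha_N=1/(Nh)$ and
\[
\hat\gamma(t)=\log_2\{\hat q_t(1-p/4)/\hat q_t(1-p/2)\}.
\]
Theorem \ref{thm:q} applies with $p/2$ in place of $p$. Together with Lemmas \ref{lem:F}(i) and \ref{lem:tail}(ii), it verifies Assumption \ref{as:ext}(iii), with centered normal limits. The other conditions of HLP hold as before. By \eqref{eq:weissman} below, both extrapolated estimators inherit the inconsistency of $\hat q_{1/2}(1-p)$.

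Finally, let $K$ be negative on an interval $J\subset(0,1)$, and let $\chi$ be a smooth bump supported in $J$ with values in $[0,1]$. Fix $M$ with $M\int K\chi<-3$. Repeat the construction with $\chi_j(s)=\chi\{(s-1/2)/h_{N_j}\}$, with $d_j$ supported in $[Q\{(M+4)p_j\},Q(2p_j)]$, and with $d_j\{Q(3p_j)\}=Mp_j$. Now Assumption \ref{as:margin} holds too. Along $N=N_j$, Chebyshev's inequality gives $\Fhat_{1/2}\{Q(3p_j)\}/p\to3+M\int K\chi<0$ in probability. Hence $\hat q_{1/2}(1-p)$ is again inconsistent.

\section{Conclusion and Discussion}

The limit theory for the EQTE and EATE rests on the exact identity \eqref{eq:clock}, which separates the random fluctuation from the smoothing bias and from the shape of the tail. The proof of Lemma \ref{lem:F} uses only continuity of the outcome distributions, so it applies equally to light and short tails. In the extreme case we have shown that Assumption \ref{as:margin} cannot be dropped, but we do not claim that it is the weakest possible repair there.

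\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

We drop the index $t$ when only one treatment is involved. The proofs use four textbook facts.

\begin{enumerate}
\item[(F1)] A sample of Poisson size $N'$ is a Poisson process, so sums over disjoint regions of the sample space are independent. For bounded $g$, the sum $\sum_{i\le N'}g(T_i,\X_i,Y_i)$ has characteristic function $\exp\{N\E(e^{\mathrm i\theta g}-1)\}$, and hence $r$th cumulant $N\E g^r$ \citep[Chapters 2 and 3]{Kingman}.

\item[(F2)] A right-continuous martingale $H$ on $[a,b]$ satisfies Doob's inequality $\E\sup H^4\le(4/3)^4\,\E H(b)^4$.

\item[(F3)] Convergence of the finite-dimensional distributions and asymptotic equicontinuity in probability imply weak convergence in $\ell^\infty[a,b]$ \citep[Theorem 18.14]{vdV}.

\item[(F4)] Let $\ell$ be measurable, $a>0$ and $\beta<0$, and suppose $\{\ell(zy)-\ell(y)\}/a(y)\to(z^\beta-1)/\beta$ as $y\to\infty$ for all $z>0$. Then $\ell(\infty)$ is finite, and $\ell(\infty)-\ell(y)\sim a(y)/|\beta|$ is regularly varying with index $\beta$. By Potter's bound, $\sup_{y'\ge y}|\ell(y')-\ell(y)|=O\{a(y)\}$ \citep[B.2.2 and B.1.9]{dHF}.
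\end{enumerate}

\subsection{Preliminary lemma}\label{S:pre}

\begin{lemma}\label{lem:tail}
(i) Under Assumption \ref{as:tail}, $\log Q(u)\sim\gamma\log(1/u)$ as $u\to0$, and
\[
\log(y'/y)=-\{\gamma+o(1)\}\log\{\bar F(y')/\bar F(y)\}\quad\text{as }\min(y,y')\to\infty.
\]
(ii) If also Assumption \ref{as:ext}(i) holds and $\sqrt nA(1/p)\to0$, then uniformly in $0<u\le p$,
\[
Q(u)=Q(p)(p/u)^\gamma\{1+o(n^{-1/2})\}.
\]
\end{lemma}

\begin{proof}
(i) The derivative of $\log\bar F(y)$ with respect to $\log y$ tends to $-1/\gamma$. Both claims follow by integration.

(ii) Let $\ell(y)=\log y+\gamma\log\bar F(y)$, so that $\ell(zy)-\ell(y)=\gamma\log\{z^{1/\gamma}\bar F(zy)/\bar F(y)\}$. By Assumption \ref{as:ext}(i), (F4) applies to $\ell$ or to $-\ell$, with $\beta=\rho/\gamma$ and $a=|A(1/\bar F)|/\gamma$. Take $y=Q(p)$ and $y'=Q(u)$, and note that $\ell\{Q(u)\}=\log\{u^\gamma Q(u)\}$.
\end{proof}

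\subsection{Proof of Lemma \ref{lem:F}}

\begin{proof}
(i) Increments over disjoint intervals involve disjoint regions of the sample space. So do $Z_{t_1}$ and $Z_{t_2}$ once $2h<|t_1-t_2|$. Independence follows from (F1). The increment $\xi$ over an interval $I$ is the centered Poisson sum of $g=n^{-1/2}W\ind(U\in I)$. By \eqref{eq:clock} and $0\le W\le C$, its cumulants satisfy
\begin{equation}\label{eq:cum}
0\le c_r=N\E g^r\le Cn^{1-r/2}|I|,\qquad r=2,3,4.
\end{equation}
The exponent $N\E(e^{\mathrm i\theta g}-1-\mathrm i\theta g)$ of its characteristic function differs from $-\theta^2c_2/2$ by at most $|\theta|^3c_3/6=O(n^{-1/2})$.

(ii) Cut $[0,2]$ into $\lceil2/d\rceil$ blocks of length $d$, the last possibly shorter. By \eqref{eq:cum}, the increment over a block has fourth moment $3c_2^2+c_4\le C(d^2+d/n)$. Since $Z$ is a martingale, (F2) gives a bound of the same order for the largest deviation of $Z$, within the block, from its value at the left endpoint. The supremum in (ii) is at most three times the largest of these deviations. Summing their fourth moments over the blocks proves the claim.

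(iii) Let $S(u)=n^{-1}\sum_{i\le N}W_i\ind(U_i\le u)$. The sums defining $S$ and $Z$ differ by $|N'-N|$ nonnegative terms, so
\begin{equation}\label{eq:depois}
\E\sup_{u\le2}\big|\sqrt n\{S(u)-u\}-Z(u)\big|\le\frac{\E|N'-N|}{\sqrt n}\,2hp\le2\sqrt{hp}\to0.
\end{equation}
For $u=G(y)/p$, monotonicity of $G$ gives
\begin{equation}\label{eq:sand}
\ind(U<u)\le\ind(Y>y)\le\ind(U\le u).
\end{equation}
Thus $n^{-1}\sum_{i\le N}W_i\ind(Y_i>y)$ lies between $S(u-)$ and $S(u)$. By \eqref{eq:depois} and (ii), both bounds equal $u+n^{-1/2}Z(u)+o_p(n^{-1/2})$, uniformly in $u\le2$.

It remains to account for $\hat\pi$ and the denominator. The ratios $\hat\pi/\pi_0$ at the sample points are uniformly $1+o_p(n^{-1/2})$. The sum $\sum_{i\le N}W_i$ has mean $Nh$ and variance at most $CNh$, so it equals $Nh\{1+o_p(n^{-1/2})\}$ because $p\to0$. As the $W_i$ are nonnegative, uniformly in $y$,
\[
\Fhat(y)/p=\{1+o_p(n^{-1/2})\}\,n^{-1}\sum_{i\le N}W_i\ind(Y_i>y).\qedhere
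\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:q}}\label{S:q}

\begin{proof}
Write $\hat y_v=\hat q(1-vp)$ and $\tau_v=G(\hat y_v)/p$. All statements below are uniform in $v\in[\Delta_0,1]$ and hold with probability tending to one. In particular the values $\hat\pi(T_i,\X_i)$ are positive, so $\Fhat$ is a survival function.

\textbf{Step 1.} Choose $y_0$ with $G(y_0)=2p$. Lemma \ref{lem:F} gives $\Fhat(y_0)>p$, so $\hat y_v>y_0$. We may therefore apply Lemma \ref{lem:F}(iii) to both sides of $\Fhat(\hat y_v)\le vp\le\Fhat(\hat y_v-)$. Since $G$ is continuous and $Z$ is right-continuous, this yields
\[
v=\tau_v+n^{-1/2}Z(\tau_v)+o_p(n^{-1/2}).
\]
By Lemma \ref{lem:F}(ii), first $\tau_v-v=O_p(n^{-1/2})$, and then $Z(\tau_v)=Z(v)+o_p(1)$. Hence
\begin{equation}\label{eq:tau}
G(\hat y_v)/p=v-n^{-1/2}Z(v)+o_p(n^{-1/2}).
\end{equation}

\textbf{Step 2.} Let $a=\Delta_0/2$. Since $G$ is a mixture of the $\bar F_s$ with $|s-t|\le h$, Assumption \ref{as:osc} and Lemma \ref{lem:tail}(i) give
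\begin{equation}\label{eq:bias}
|\log(G/\bar F)|\le\omega\{Q(p),h\}\log Q(ap)=o(n^{-1/2})\quad\text{on }[Q(p),Q(ap)].
\end{equation}
With Assumption \ref{as:margin}, we get $G/\bar F=1+o(n^{-1/2})$ on $[Q(b_Np),Q(ap)]$. At the ends of this interval $G/p$ equals $b_N+o(n^{-1/2})$ and $a+o(1)$. By \eqref{eq:tau}, $\tau_v$ lies strictly between these values, so $\hat y_v$ lies in the interval. Hence \eqref{eq:tau} holds with $\bar F$ in place of $G$. Now Lemma \ref{lem:tail}(i) gives
\[
\sqrt n\log\frac{\hat y_v}{Q(vp)}=-\{\gamma+o_p(1)\}\sqrt n\log\frac{\bar F(\hat y_v)}{vp}=\gamma\frac{Z(v)}v+o_p(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ext}}

\begin{proof}
Put $u=v(1-\alpha_N)$. Then $L_N(v)=\log(p/u)\ge\log[n/\{Nh(1-\alpha_N)\}]\to\infty$, so $u\le p$. By Lemma \ref{lem:tail}(ii), uniformly in $v$,
\begin{equation}\label{eq:weissman}
\log\frac{\hat q^E(1-u)}{Q(u)}=L_N(v)(\hat\gamma-\gamma)+\log\frac{\hat q(1-p)}{Q(p)}+o(n^{-1/2}).
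\end{equation}
The middle term on the right is $O_p(n^{-1/2})$ by Theorem \ref{thm:q}. This proves the first claim. If $\gamma<1$, integrating Lemma \ref{lem:tail}(ii) gives
\[
\TM(1-u)=\frac1u\int_0^uQ(r)\,dr=\frac{Q(u)}{1-\gamma}\{1+o(n^{-1/2})\}.
\]
So $\log(\widehat{\TM}/\TM)$ differs from \eqref{eq:weissman} by $\log\{(1-\gamma)/(1-\hat\gamma)\}+o(n^{-1/2})=O_p(n^{-1/2})$. This proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{S:main}

\begin{proof}
In each part, the logarithm of the ratio of estimator to target is the difference of two logarithms expanded in Theorem \ref{thm:q} or \ref{thm:ext}. It is uniformly $O_p(n^{-1/2})$ in (i), and uniformly $O_p\{L_N(1)/\sqrt n\}$ in (ii) and (iii). Both orders tend to zero, so the ratio minus one equals its logarithm times a uniform factor $1+o_p(1)$. Parts (ii) and (iii) now follow from Theorem \ref{thm:ext} and Assumption \ref{as:ext}(iii).

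By Theorem \ref{thm:q}, the process in (i) equals $Z^*(v)/\sqrt v+o_p(1)$, where $Z^*=\gamma(t_1)Z_{t_1}-\gamma(t_2)Z_{t_2}$. We have $\Var Z_t(v)=\E\{W_t^2\ind(U_t\le v)\}/(hp)$, so \eqref{eq:clock}, \eqref{eq:sand} and \eqref{eq:bias} give
\begin{equation}\label{eq:V}
|\Var Z_t(v)-V_{t,N}(v)|\le C\,|v-G_t\{Q_t(vp)\}/p|\to0.
\end{equation}
Hence $\Var Z^*(v)\to\sigma^2(v)$. By Lemma \ref{lem:F}(i), the increments of $Z^*$ are independent and asymptotically normal, so its finite-dimensional distributions converge to those of $B\circ\sigma^2$. Lemma \ref{lem:F}(ii) gives asymptotic equicontinuity, and (F3) yields \eqref{eq:main}. The limit has covariance $\sigma^2(v_1\wedge v_2)/\sqrt{v_1v_2}$, which equals $\Omega^Q_{t_1}+\Omega^Q_{t_2}$ when $V_{t,N}\to V_t$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:converse}}

\begin{proof}
Let $R_t(v)$ be the left side of \eqref{eq:q} minus $\gamma(t)Z_t(v)/v$. Section \ref{S:q} uses Assumption \ref{as:margin} only when $\hat y_v<Q(p)$. Without that assumption, \eqref{eq:tau} and \eqref{eq:bias} still give $R_t(v)=o_p(1)$ for each $v<1$, and $R_t(1)=o_p(1)$ on the event $\{Z_t(1)>1\}$. By \eqref{eq:main} and Lemma \ref{lem:F}(ii), $R_{t_1}-R_{t_2}$ is asymptotically equicontinuous. Hence $R_{t_1}(1)-R_{t_2}(1)=o_p(1)$.

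For $|s-t|\le h$ we have $M_{t,N}(s,1)\ge(\inf\pi_0)\bar F_s\{Q_t(p)\}/p$, and this bound tends to $\inf\pi_0$ uniformly by Assumption \ref{as:osc}. So by \eqref{eq:cum} and \eqref{eq:V}, $\Var Z_t(1)$ is bounded above and away from zero. Fix a real $z$ and $\varepsilon>0$. By Lemma \ref{lem:F}(i), the event
\[
\{Z_{t_2}(1)>1,\ |Z_{t_1}(1)+z|<\varepsilon\}
\]
has probability bounded away from zero. On it, $R_{t_1}(1)=o_p(1)$. By \eqref{eq:tau} and Lemma \ref{lem:tail}(i), the two deterministic functions
\[
\phi_N=\sqrt n(G_{t_1}/p-1),\qquad\psi_N=\sqrt n(\bar F_{t_1}/p-1)
\]
then both equal $-Z_{t_1}(1)+o_p(1)$ at the point $\hat q_{t_1}(1-p)$. Thus for all large $N$ there is a point at which both are within $2\varepsilon$ of $z$.

Both functions are nonincreasing. Letting $z$ run over a fine finite grid therefore shows that $\phi_N-\psi_N\to0$ uniformly on $\{0\le\psi_N\le M\}$ for each fixed $M$. The same then holds for some $M_N\to\infty$ with $M_N\le\sqrt n$. This is Assumption \ref{as:margin} at $t_1$, with $b_N=1+M_N/\sqrt n$. The argument at $t_2$ is symmetric.

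Theorem \ref{thm:q} now applies, so \eqref{eq:main} shows that $Z^*(v)$ converges in distribution to a centered normal variable with variance $\sigma^2(v)$. By Lemma \ref{lem:F}(i) and \eqref{eq:V}, its characteristic function is $\exp\{-\theta^2\sigma_N^2(v)/2+o(1)\}$. This proves \eqref{eq:var}.
\end{proof}

\end{document}
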